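# Stable recovery of bilevel signals, Dirac streams and splines above twice the rate of innovation using generic sampling kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with rate of innovation $\rho$ is described by $\rho$ parameters per unit of time. We consider infinitely long bilevel signals, Dirac streams, free-knot splines and piecewise polynomials with at most $R|I|+b$ knots in every interval $I$. We prove that, at any uniform sampling rate above $2\rho$, almost every smooth kernel supported in a given interval determines all these signals locally. The interval must have an explicit minimal length, which is four sampling periods for bilevel signals with $b=1$. Bounded signals are recovered with Lipschitz stability in a dual $C^s$ norm, uniformly in the number and spacing of the knots. The factor two cannot be lowered. For bilevel signals sampled at a rate at most $2\rho$, an open set of kernels, including positive causal ones, amplifies noise exponentially in the number of transitions. For the other classes, uniqueness fails below $2\rho$ on an open set of sufficiently long kernels.

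## I. Introduction

Let $R>0$, let $b$ be a positive integer, and call a set $\Gamma\subset\mathbb R$ *admissible* if
$$\#(\Gamma\cap I)\le R|I|+b \tag{1}$$
for every bounded interval $I$. For $b=1$ this says that consecutive points are at least $1/R$ apart. For $b\ge2$ they may be arbitrarily close. We consider two kinds of classes $\mathcal X$ of real signals on the whole line.

- The class $\mathcal B$ consists of the step functions with values in a fixed finite set $E$ and an admissible set of transition positions. *Bilevel signals* have $E=\{0,1\}$. For this class we put $r=m=d=1$.
- For integers $r\ge0$ and $m\ge1$, the class $\mathcal S_{r,m}$ consists of the distributions $x$ with
$$x^{(r)}=\sum_{t\in\Gamma}\sum_{0\le i<m}c_{t,i}\,\delta_t^{(i)},$$
where $\Gamma$ is admissible and the coefficients are arbitrary. Here we put $d=m+1$. Examples are Dirac streams ($r=0$, $m=1$), free-knot splines ($m=1$) and piecewise polynomials ($m=r$).

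We call the transition positions and the points of $\Gamma$ *knots*. Each knot carries $d$ real parameters, so the *rate of innovation* of the class is $\rho=dR$. The samples of $x$ are $x*h(nT)$, $n\in\mathbb Z$, and the sampling rate is $\tau=1/T$. We measure time in sampling periods, so that $T=\tau=1$, but we keep the letter $\tau$ in the hypotheses. For a positive integer $M$, we write $\mathcal H_M$ for the space of real $C^\infty$ kernels supported in $[0,M]$.

These signal models go back to Vetterli, Marziliano and Blu [2]. Exact recovery of infinite streams has been obtained with kernels that reproduce polynomials or exponentials [3], with special kernels and quiet periods between bursts [4], and with several modulated channels [5]. Separated spikes can be recovered stably with Gaussian and Ricker kernels [6]. For arbitrary kernels, an approximate method is given in [7]. The general methods of Michaeli and Eldar [8] and Sun [9] take stability of the sampling map, or of its linearization, as a hypothesis. Sun also gives a verifiable condition for knots close to a uniform grid.

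Ramesh, Atallah and Sun [1] proved that a causal kernel positive on $(0,T)$ determines every bilevel causal signal with $b=1$ when $\tau\ge R$. Their examples show that this recovery can be unstable and that errors can travel arbitrarily far. They reported simulations with ten transitions and left the noise analysis open. This leads to the following question: at what rate does a kernel with no special structure permit stable, local recovery of arbitrarily long signals?

In this note, we show that the threshold is twice the rate of innovation. If $\tau>2\rho$ and $M\ge 2db+2$, then almost every kernel in $\mathcal H_M$ determines all signals of the class locally, and recovers the bounded ones stably, see Theorems 1 and 2. For bilevel signals with $\tau\le2R$, noise can be amplified exponentially on an open set of kernels, for every $M\ge4$, see Theorem 3. For $\mathcal S_{r,m}$ with $\tau<2\rho$ and $M$ large, uniqueness fails on an open set of kernels, see Theorem 4.

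A factor two is familiar from the embedding theorems of Whitney and Takens [10] and from sampling unions of subspaces [12]. Our notion of "almost every", by polynomial perturbation, is taken from Sauer, Yorke and Casdagli [11]. Those genericity theorems do not apply here, since the classes are infinite-dimensional and the infinitely many measurements come from one short kernel. Step 2 of the proof of Theorem 1 is related to the genericity of complete maximum distance profile convolutional codes [13], [14], and it uses a dominant-term argument as in [15]. The passage from uniqueness to stability follows Beurling's method of weak limits [16].

## II. Local recovery using almost every kernel

In this section, we prove a uniqueness theorem for a class $\mathcal D$ that contains all differences of two signals. We make $\mathcal D$ large enough to contain the limits needed in Section III.

Put
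$$\kappa=2\rho,\qquad \beta=2db,\qquad s=\beta+2.$$
Consider distributions $f$ with
$$f^{(r)}=\sum_j\sum_{0\le i<m_j}c_{j,i}\,\delta_{t_j}^{(i)},\qquad \sum_{t_j\in I}d_j\le\kappa|I|+\beta \tag{2}$$
for all bounded intervals $I$, where the $t_j$ are distinct and $m_j\ge1$. We distinguish two types.

- *Type A:* the coefficients are arbitrary and $d_j=m_j+1$.
- *Type B:* $f$ is a step function with values in $E-E$, the $t_j$ are its jumps, and $r=m_j=d_j=1$.

For $\mathcal X=\mathcal S_{r,m}$, let $\mathcal D$ consist of the distributions of type A with this $r$. For $\mathcal X=\mathcal B$, let $\mathcal D$ consist of those of type B and those of type A with $r=0$. By (1), $x-\tilde x\in\mathcal D$ for all $x,\tilde x\in\mathcal X$.

**Theorem 1.** *Assume that $\tau>2\rho$ and $M\ge s$. There are integers $K$ and $L$, depending only on $\mathcal X$ and $M$, with the following property. Let $h_0,w\in\mathcal H_M$ with $w>0$ on $(0,M)$. For Lebesgue almost every polynomial $P$ of degree at most $K$, the kernel $h=h_0+wP$ satisfies, for all $f\in\mathcal D$ and $k\in\mathbb Z$,*
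$$f*h(n)=0\ \text{ for }|n-k|\le L\quad\Longrightarrow\quad f=0\ \text{ on }(k-M,k+M). \tag{3}$$
*In particular, every signal in $\mathcal X$ is determined on $(k-M,k+M)$ by its samples with $|n-k|\le L$.*

Besides Hall's marriage theorem, we use three standard facts.

- (F1) A real algebraic set is a finite union of smooth submanifolds [17].
- (F2) If $(P,\theta)\mapsto J_P(\theta)$ is a smooth submersion and $S$ is a submanifold of its target, then $J_P$ is transverse to $S$ for almost every $P$ [18].
- (F3) The projection of a complex algebraic set to $\mathbb C^N$ is constructible (Chevalley's theorem [19]). Hence it either lies in a proper algebraic subset or is dense in the usual topology.

*Proof.* By translation we take $k=0$. We discard the null set of $P$ for which $\int h=0$. If $f$ has type B and no jump in $(-M,M)$, then $f*h(0)=0$ already gives (3). So for type B we assume that there is a jump $t_{j_0}\in(-M,M)$.

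**Step 1: Choice of a window.** For type A, place *columns* $(j,i)$, $0\le i\le m_j$, at $t_j$. For type B, place a column $(j,1)$ at each $t_j$ and one more column $(j_0,0)$ at $t_{j_0}$. The number $\sigma(I)$ of columns in $I$ satisfies
$$\sigma(I)\le\kappa|I|+M-1,\qquad \kappa<1. \tag{4}$$
Fix an integer $L_0\ge M$ with $2(1-\kappa)L_0\ge2M+r$, and put $L=L_0+\lceil M/(1-\kappa)\rceil$.

By (4), the function $n-\sigma((-L-M,n-M])$ of the integer $n\ge-L$ is larger for $n\ge-L_0$ than for $n=-L$. It therefore attains its minimum at some $A\in[-L,-L_0]$. Likewise, $-n-\sigma([n,L))$ attains its minimum over the integers $n\le L$ at some $B\in[L_0,L]$. Minimality gives
$$\sigma((A-M,n-M])\le n-A\quad(n\ge A),\qquad \sigma([n,B))\le B-n\quad(n\le B). \tag{5}$$
Put $W=\{A,\dots,B\}$ and $\Omega=(A-M,B)$. By (4) and the choice of $L_0$,
$$\sigma(\Omega)\le\#W-r. \tag{6}$$
From now on we consider only the knots and columns in $\Omega$.

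We claim that the columns can be assigned to distinct rows $n\in W$ so that $0<n-t_j<M$. A column at $t$ may use the nonempty integer interval $W\cap(t,t+M)$. By Hall's theorem, it suffices to show that for each integer interval $[u,v]\subset W$, at most $v-u+1$ columns have all their permitted rows in $[u,v]$.

Such a column has $t\ge u-1$ if $u>A$, and $t\le v+1-M$ if $v<B$. If both $u>A$ and $v<B$, the bound follows from (4). If exactly one of these holds, it follows from (5). If neither holds, it follows from (6). This proves the claim.

**Step 2: Independent columns.** Let $\Lambda$ be the set of all $u\in(0,M)$ with $u+t_j\in\mathbb Z$ for some $j$. An *array* is a family $z=(z_i(u))$ indexed by $0\le i\le\beta$ and $u\in\Lambda$. Note that $m_j\le\beta$ by (2). Put
$$Z_{j,i}(z)=\big(z_i(n-t_j)\big)_{n\in W},$$
where $z_i(u)=0$ for $u\notin(0,M)$. We construct a real array $z^0$ for which the following vectors are linearly independent:

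- for type A, the $Z_{j,i}$ with $0\le i\le m_j$ and the $(n^e)_{n\in W}$ with $0\le e<r$;
- for type B, the $Z_{j,1}$ and the single vector $\sum_jc_{j,0}Z_{j,0}$.

Give the column $(j,i)$ the position $t_j+i\alpha$, with $\alpha>0$ so small that these positions are ordered lexicographically by $(t_j,i)$. Take $z_i(u)=\exp(-\lambda(u-i\alpha)^2)$, and consider the minor formed by the columns of Step 1 and their assigned rows.

Exchanging the rows of two columns assigned in reversed order preserves the condition $0<n-t_j<M$. Hence the increasing assignment contributes a nonzero term to the minor. It is also the unique bijection minimizing $\sum(n-t_j-i\alpha)^2$, so its term dominates as $\lambda\to\infty$. Thus the columns of Step 1 are independent for large $\lambda$. Fix such a $\lambda$.

Now replace $z_i(u)$ by $\mu^uz_i(u)$ with $\mu>0$. This replaces $Z_{j,i}$ by $\mu^{-t_j}D_\mu Z_{j,i}$, where $D_\mu=\operatorname{diag}(\mu^n)_{n\in W}$.

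For type A, let $U$ be the span of the columns. Choose a basis of $U$ whose last nonzero entries lie in distinct rows. This shows that, as $\mu\to\infty$, the space $D_\mu U$ converges to a coordinate subspace, of codimension at least $r$ by (6). That subspace contains no nonzero polynomial sequence of degree less than $r$. Neither does $D_\mu U$ for large $\mu$.

For type B, consider $\sum_jc_{j,0}\mu^{-t_j}Z_{j,0}$ modulo the span of the $Z_{j,1}$. The exponents are distinct and the coefficient with index $j_0$ is nonzero, so the sum is nonzero for some $\mu$. In both cases we obtain $z^0$.

**Step 3: The sampling equations.** The *pattern* of $f$ records its type, the integers $A$, $B$, $m_j$ and $k_j=\lfloor t_j\rfloor$, which knots are integers, and which knots have equal fractional parts. For type B it also records the successive values of $f$ on $\Omega$. Only finitely many patterns arise in Step 1, so we may fix one.

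Write $t_j=k_j+\theta_{a(j)}$. Here $\theta_0=0$, and $\theta=(\theta_1,\dots,\theta_p)$ ranges over the open set $\Theta\subset(0,1)^p$ of vectors with distinct entries. We label the point $l-\theta_a\in\Lambda$ by $(l,a)$. With these labels, the space of arrays and the linear maps $Z_{j,i}$ do not depend on $\theta$.

Let $G$ be the $r$-th primitive of $h$ that vanishes on $(-\infty,0]$. On $[M,\infty)$ it equals a polynomial $\pi$ of degree less than $r$. For $r=0$ this means $G=h$ and $\pi=0$. Let $f_0$ be the polynomial of degree less than $r$ that equals $f$ near the left end of $\Omega$, and put $q=f_0*h$. For $n\in W$, the function $h(n-\cdot)$ is smooth and supported in $\overline\Omega$, so
$$f*h(n)=q(n)+\sum_j\sum_{i<m_j}c_{j,i}\,G^{(i)}(n-t_j).$$

Let $Y_{j,i}(\theta,\pi)$ be the vector with entries $\pi^{(i)}(n-t_j)$ in the rows with $n-t_j\ge M$, and zero in the other rows. These rows are fixed by the pattern. Thus $Y_{j,i}$ is linear in $\pi$ and polynomial of degree less than $r$ in $\theta_{a(j)}$, and we extend it to all complex $\theta$ and $\pi$. The samples vanish on $W$ exactly when
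$$q|_W+\sum_j\sum_{i<m_j}c_{j,i}\big(Z_{j,i}(z)+Y_{j,i}(\theta,\pi)\big)=0 \tag{7}$$
holds at the point
$$(\theta,z,\pi)=J_P(\theta):=\Big(\theta,\ \big(G^{(i)}(l-\theta_a)\big)_{i,l,a},\ \pi\Big).$$

For type A, let $\Sigma$ be the set of real $(\theta,z,\pi)$ for which (7) has a solution $(c,q)\ne0$ with $\deg q<r$. It is defined by the vanishing of minors. For type B, let $\Sigma$ be the set where (7) holds with $q=f_0\pi$ and with the $c_{j,0}$ and $f_0$ prescribed by the pattern. In both cases $\Sigma$ is algebraic.

It suffices to prove that
$$J_P(\Theta)\cap\Sigma=\emptyset\quad\text{for almost every }P. \tag{8}$$
Indeed, (8) shows that the samples of a type B signal cannot all vanish on $W$. For type A, vanishing samples force $c=0$ and $q=0$. Then $f_0=0$ because $\int h\ne0$, and so $f=0$ on $\Omega\supset(-M,M)$.

**Step 4: Transversality.** We show that $(P,\theta)\mapsto J_P(\theta)$ is a submersion if $K\ge(2\beta+r)(\#\Lambda+1)$. Since $\#\Lambda\le M(2L+1)$, one $K$ serves all patterns.

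Fix $\theta$. We must check that the linear parts of the coordinates $z$ and $\pi$, as functions of $P$, are independent. Up to nonzero factors, they are among the functionals
$$\int(u-t)_+^{e}\,wP\,dt,\qquad \int t^e\,wP\,dt,\qquad (wP)^{(i)}(u),$$
with $u\in\Lambda$, $0\le e<r$ and $0\le i\le\beta$. A relation among these reads
$$\int_0^M g\,wP\,dt+\langle\zeta,wP\rangle=0\quad\text{for all }P.$$
Here $g$ is piecewise polynomial of degree less than $r$ with breakpoints in $\Lambda$, and $\zeta$ is a distribution of order at most $\beta$ supported on $\Lambda$.

Choose a nonzero polynomial $P_1$ of degree at most $r(\#\Lambda+1)$ with $gP_1\ge0$ almost everywhere. Taking $P=P_1\prod_{u\in\Lambda}(t-u)^{2\beta}$ gives $g=0$. Hermite interpolation then gives $\zeta=0$, since $w>0$ on $\Lambda$. Powers and truncated powers are linearly independent on $(0,M)$, so the relation is trivial.

By (F1), $\Sigma$ is a finite union of submanifolds. By (F2), $J_P$ is transverse to all of them for almost every $P$. Fix such a $P$.

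**Step 5: There is no transverse intersection.** Suppose that $J_P(\theta^*)=(\theta^*,z^*,\pi^*)$ lies in one of these submanifolds $S$. We replace $J_P$ by a polynomial map with the same first derivative. For $\xi\in\mathbb R^p$, with $\xi_0=0$, put
$$Q_{z,\pi}(\xi)=(\theta^*+\xi,\ z^\xi,\ \pi),$$
$$z^\xi_i(l,a)=(1+\iota\,\xi_a^{r+2})\,z_i(l,a)-\xi_a\,z_{i+1}(l,a).$$
Here $\iota=1$ for type A and $\iota=0$ for type B, and $z_{\beta+1}(l,a)$ denotes the fixed number $G^{(\beta+1)}(l-\theta_a^*)$.

The map $Q_{z^*,\pi^*}$ has the same value and derivative at $0$ as $J_P$ has at $\theta^*$, so it meets $S$ transversally there. By the implicit function theorem, $Q_{z,\pi}$ meets $S$ for all real $(z,\pi)$ near $(z^*,\pi^*)$.

A nonempty real open set lies in no proper complex algebraic subset. So by (F3), for a dense set of complex $(z,\pi)$, there is a complex $\xi$ such that $Q_{z,\pi}(\xi)$ satisfies the equations of $\Sigma$. We show that this is impossible for $(z,\pi)$ near $(z^0,0)$. The positive constants below do not depend on $\xi$.

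*Case 1: Type B.* Here $Y_{j,0}$ does not depend on $\theta$, and (7) at the point $Q_{z,\pi}(\xi)$ reads
$$\sum_jc_{j,0}Z_{j,0}(z)-\sum_jc_{j,0}\,\xi_{a(j)}Z_{j,1}(z)=O(|\pi|).$$
By Step 2, the left side is bounded away from zero for $z$ near $z^0$. This is a contradiction for small $\pi$.

*Case 2: Type A.* Put $\omega_j=\max(|1+\xi_{a(j)}^{r+2}|,|\xi_{a(j)}|)$. Then $\omega_j\ge C^{-1}(1+|\xi_{a(j)}|)^{r+2}$. Define $c'_{j,i}$ by the polynomial identity
$$\sum_{i\le m_j}c'_{j,i}X^i=\big(1+\xi_{a(j)}^{r+2}-\xi_{a(j)}X\big)\sum_{i<m_j}c_{j,i}X^i.$$
A product of nonzero polynomials is nonzero. By compactness and homogeneity, the coefficient vectors therefore satisfy $|c_j'|\ge C^{-1}\omega_j|c_j|$. Equation (7) becomes
$$q|_W+\sum_j\sum_{i\le m_j}c'_{j,i}Z_{j,i}(z)=-\sum_j\sum_{i<m_j}c_{j,i}Y_{j,i}(\theta^*+\xi,\pi).$$
For $z$ near $z^0$, Step 2 bounds the norm of the left side below by $C^{-1}(|q|+\sum_j\omega_j|c_j|)$. The norm of the right side is at most $C|\pi|\sum_j\omega_j|c_j|$. For small $\pi$ this forces $(c,q)=0$, again a contradiction.

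This proves (8) and the theorem. ∎

We remark that one may take $L=O((M+r)/(1-2\rho))$. Also, if $h_0$ is positive on $(0,M)$, we may take $w=h_0$. Then for almost every small $P$, the kernel $h_0(1+P)$ is positive on $(0,M)$ and satisfies (3).

## III. Stable recovery above twice the rate of innovation

In this section, we show that (3) implies stability, and that the influence of a sample decays faster than any exponential with its distance. For $k\in\mathbb Z$ put
$$[f]_k=\sup\big\{|\langle f,\varphi\rangle|:\ \varphi\in C^\infty,\ \operatorname{supp}\varphi\subset[k-1,k+1],\ \|\varphi\|_{C^s}\le1\big\}.$$
We call $f$ *bounded* if $\sup_k[f]_k<\infty$. This includes all bounded functions and all admissible Dirac streams with bounded weights. A partition of unity gives
$$\sup_n|f*h(n)|\le C\|h\|_{C^s}\sup_k[f]_k,\qquad h\in\mathcal H_M. \tag{9}$$

**Theorem 2.** *Assume that $\tau>2\rho$ and $M\ge s$. Let $h\in\mathcal H_M$ satisfy (3), as almost every kernel does by Theorem 1. For each $\gamma\in(0,1]$ there is a constant $C=C(\mathcal X,h,\gamma)$ such that*
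$$[x-\tilde x]_k\le C\sup_{n\in\mathbb Z}\gamma^{|n-k|}\,|x*h(n)-\tilde x*h(n)| \tag{10}$$
*for all bounded $x,\tilde x\in\mathcal X$ and all $k\in\mathbb Z$.*

*Proof.* **Step 1: Finitely many test functions suffice.** We show that there are fixed $\phi_1,\dots,\phi_J\in C_c^\infty(-2,2)$ with
$$[f]_0\le C\max_l|\langle f,\phi_l\rangle| \tag{11}$$
for every difference $f$ of two signals in $\mathcal X$.

Fix $\psi_0,\dots,\psi_{r-1}\in C_c^\infty(-1,1)$ dual to $1,\dots,t^{r-1}$. Any $\varphi$ in the definition of $[f]_0$ can be written as
$$\varphi=\sum_{e<r}\Big(\int t^e\varphi\Big)\psi_e+\psi^{(r)},$$
with $\operatorname{supp}\psi\subset[-1,1]$ and $\|\psi\|_{C^s}\le C$.

Let $p$ be the Hermite interpolant matching $\psi,\dots,\psi^{(m-1)}$ at the knots of the two signals in $[-2,2]$. The number of conditions is at most $m(8R+2b)<\beta+4$, so $\deg p\le s$. By Newton's formula, the coefficients of $p$ are bounded by $C\|\psi\|_{C^s}$, however close the knots are.

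Fix $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Then $f^{(r)}$ annihilates $\psi-\chi p=\chi(\psi-p)$. Hence (11) holds with the test functions $\psi_e$, $e<r$, and $(t^e\chi)^{(r)}$, $e\le s$.

**Step 2: Limits of normalized differences.** Suppose that
$$f_\nu=(x_\nu-\tilde x_\nu)/\lambda_\nu\to f$$
in distributions, where $x_\nu,\tilde x_\nu\in\mathcal X$ and $\lambda_\nu>0$. We show that $f$ is a scalar multiple of an element of $\mathcal D$.

Along a subsequence, the sum of the counting measures of the two knot sets converges vaguely to $\sum_jN_j\delta_{t_j}$. The $N_j$ are positive integers, and
$$\sum_{t_j\in I}N_j\le2R|I|+2b. \tag{12}$$
A small interval $I_j$ around $t_j$ contains exactly $N_j$ knots for large $\nu$, counted with multiplicity, and they tend to $t_j$. Moreover, $f^{(r)}$ is supported on the $t_j$.

*Case 1: $\mathcal X=\mathcal S_{r,m}$.* On $I_j$, the distribution $f_\nu^{(r)}$ is annihilated by multiplication by $\prod(t-t')^m$, the product being over these $N_j$ knots $t'$. In the limit, $(t-t_j)^{mN_j}f^{(r)}=0$ on $I_j$. So we may take $m_j=mN_j$ and $d_j=mN_j+1\le dN_j$. By (12), $f$ has type A.

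*Case 2: $\mathcal X=\mathcal B$.* Along a further subsequence, $x_\nu$ and $\tilde x_\nu$ converge in $L^1_{\rm loc}$ to signals $x,\tilde x\in\mathcal B$. If $x\ne\tilde x$, then $1/\lambda_\nu$ converges and $f$ is a multiple of $x-\tilde x$.

Suppose that $x=\tilde x$. Since $E$ is finite, $f_\nu$ eventually vanishes on each compact set avoiding the $t_j$. On $I_j$, it eventually vanishes outside the convex hull of the $N_j$ knots. If $N_j=1$, then $f=0$ on $I_j$ and we drop $t_j$.

If $N_j\ge2$, then $f_\nu$ has at most $N_j-2$ sign changes on $I_j$. Let $p_\nu$ be the monic polynomial of degree $N_j-2$ with a zero at each sign change and its remaining zeros at the leftmost knot. Then $p_\nu f_\nu$ has one sign on $I_j$. For a cutoff $\chi\in C_c^\infty(I_j)$ equal to one near $t_j$, the numbers
$$\int_{I_j}|p_\nu f_\nu|=|\langle f_\nu,\chi p_\nu\rangle|$$
are bounded for large $\nu$. Hence $(t-t_j)p_\nu f_\nu\to0$ in $L^1(I_j)$, and $(t-t_j)^{N_j-1}f=0$ on $I_j$. By (12), $f$ has type A with $r=0$, $m_j=N_j-1$ and $d_j=N_j$.

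**Step 3: The estimate.** For a difference $g$ of bounded signals, put $\|g\|_*=\sup_k\gamma^{|k|}[g]_k<\infty$. By translation, it suffices to prove that
$$\|g\|_*\le C\sup_n\gamma^{|n|}|g*h(n)|.$$
If this fails, there are such differences $g_\nu$ with $\sup_n\gamma^{|n|}|g_\nu*h(n)|<\|g_\nu\|_*/\nu$. Choose $k_\nu$ with $\gamma^{|k_\nu|}[g_\nu]_{k_\nu}\ge\|g_\nu\|_*/2$, and put $f_\nu=g_\nu(\cdot+k_\nu)/[g_\nu]_{k_\nu}$. Then
$$[f_\nu]_0=1,\qquad [f_\nu]_k\le2\gamma^{-|k|},\qquad |f_\nu*h(n)|\le2\gamma^{-|n|}/\nu.$$
By the second bound, a subsequence converges in distributions to some $f$. All samples of $f$ vanish, so $f=0$ by Step 2 and (3). But (11) and $[f_\nu]_0=1$ imply $f\ne0$. This contradiction proves (10). ∎

Call a kernel *stable* if (10) holds with $\gamma=1$. For such a kernel, (9) shows that the maximal sample error is comparable to $\sup_k[x-\tilde x]_k$ in both directions. It also shows that stability persists under small $C^s$ perturbations. Thus, when $\tau>2\rho$ and $M\ge s$, the stable kernels are open and dense in $\mathcal H_M$ for the $C^s$ norm.

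For the signals of [1], the estimate controls the transition positions themselves.

**Corollary 1.** *Consider bilevel signals with $b=1$. Let $\tau>2R$ and $M\ge4$, and let $h\in\mathcal H_M$ satisfy (3). There are $\epsilon_0,C>0$ with the following property. If two such causal signals have samples differing by at most $\epsilon\le\epsilon_0$ for all $n\ge1$, then they have the same finite or infinite number of transitions, and*
$$\sup_i|t_i-\tilde t_i|\le C\epsilon.$$

*Proof.* Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[-\frac12,\frac12]$ and equal to one on $[-\frac14,\frac14]$. Let $t_i$ be a transition of $x$, and let $k$ be a nearest integer. The transitions of each signal are more than $2$ apart.

Test $(x-\tilde x)'$ against $\chi(2(t-t_i))$. If $[x-\tilde x]_k$ is below an absolute constant, this shows that $\tilde x$ has a transition $\tilde t$ in the same direction within $\frac14$ of $t_i$. Testing against $(t-t_i)\chi(t-t_i)$ then gives
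$$|\tilde t-t_i|\le C[x-\tilde x]_k. \tag{13}$$
The samples with $n\le0$ vanish by causality, so (10) gives $[x-\tilde x]_k\le C\epsilon$ for all $k$. Exchanging $x$ and $\tilde x$ shows that the correspondence of transitions is an increasing bijection. ∎

For the same kernels, a bilevel signal with $b=1$ can be recovered locally from samples with noise at most $\epsilon$, provided that $\epsilon>0$ is small.

**Local Recovery Algorithm:**

> *Step 1:* For each $k$, find a bilevel signal of the class whose samples are within $\epsilon$ of the data for $|n-k|\le\log_2(1/\epsilon)$.
>
> *Step 2:* Keep its transitions in $[k-1,k+1]$.
>
> *Step 3:* Among the kept transitions for all $k$, identify those within $1/2$ of one another.

The true signal is feasible in Step 1. By (10) with $\gamma=1/2$ and (13), the algorithm finds every transition with error $O(\epsilon)$ and produces no others. The fit in Step 1 is nonconvex, but it has only $O(\log(1/\epsilon))$ unknowns, whatever the length of the signal.

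## IV. Unstable recovery at lower rates

In this section, we show that the factor two is necessary for a statement about almost every kernel. We start with bilevel signals, for which the endpoint is also settled.

**Theorem 3.** *Assume that $\tau\le2R$ and $M\ge4$. There are constants $\eta,C>0$ and a nonempty set $\mathcal U\subset\mathcal H_M$, open in the $C^1$ norm and containing kernels positive on $(0,M)$, such that the following statements hold for each $h\in\mathcal U$, with $b=1$.*

1. *Two distinct bilevel signals on the line have the same samples.*
2. *For every $N\ge1$ there are two bilevel causal signals, with $2N$ transitions each, such that*
$$\max_i|t_i-\tilde t_i|\ge\eta,\qquad \sup_n|x*h(n)-\tilde x*h(n)|\le C4^{-N}.$$

*Proof.* Since $R\ge1/2$, it suffices to construct signals whose transitions are at least $2$ apart.

**Step 1: The model kernel.** On $I_0=[\frac14,\frac34]$ put
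$$F(\theta)=\theta+(\theta-\tfrac13)(\tfrac23-\theta),\qquad g(\theta)=5^{3-6\theta}.$$
Then $\frac12\le F'\le\frac32$ on $I_0$. Choose $h_*\in\mathcal H_4$, positive on $(0,4)$, such that for $\theta\in I_0$
$$h_*(1-\theta)=1,\quad h_*(2-\theta)=\theta,\quad h_*(3-\theta)=g(\theta),\quad h_*(4-\theta)=g(\theta)F(\theta).$$
The set $\mathcal U$ will be a small $C^1$ ball around $h_*$ in $\mathcal H_M$. Every such ball contains kernels positive on $(0,M)$.

We look for transitions $t_j=2j+\theta_j$ and $\tilde t_j=t_j+a_j$, $j\in\mathbb Z$, with $\theta_j\in I_0$ and small $a_j>0$. Then $x-\tilde x=\sum_j(-1)^j\chi_{[t_j,\tilde t_j)}$, where $\chi_I$ denotes the indicator function of $I$. Put
$$V_i(\theta,a)=\int_0^1\big(h(2i+1-\theta-ua),\ h(2i+2-\theta-ua)\big)\,du.$$
The sample differences at $2j+1$ and $2j+2$ form the vector
$$\sum_{i=0}^M(-1)^{j-i}a_{j-i}V_i(\theta_{j-i},a_{j-i}).$$
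Parametrize the $a_j$ by $a_0=\eta$ and $a_j=v_ja_{j-1}$. After division by $a_{j-1}$, equality of all samples becomes
$$v_jV_0(\theta_j,a_j)-V_1(\theta_{j-1},a_{j-1})+\sum_{i=2}^M\frac{(-1)^iV_i(\theta_{j-i},a_{j-i})}{v_{j-1}\cdots v_{j-i+1}}=0,\qquad j\in\mathbb Z. \tag{14}$$

This system makes sense for $\eta=0$ as well. For $h=h_*$ and $\eta=0$ it reads
$$v_j\,(1,\theta_j)=g(\theta_{j-1})\,\big(1,F(\theta_{j-1})\big).$$
The map $F$ is an increasing bijection of $[\frac13,\frac23]$. Its iterates give the solution $\theta_j^*=F^j(\frac12)$, $v_j^*=g(\theta_{j-1}^*)$. The triple $(\theta_j^*,v_j^*,F'(\theta_j^*))$ tends to $(\frac23,\frac15,\frac23)$ as $j\to+\infty$, and to $(\frac13,5,\frac43)$ as $j\to-\infty$.

**Step 2: Persistence of the solution.** Fix $\theta_0=\frac12$, and let $(\theta,v)$ range over a small $\ell^\infty$ neighborhood of $(\theta^*,v^*)$. There $v_j\le2/9$ for large $j$ and $v_j\ge9/2$ for large $-j$. Hence
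$$|a_j|\le C|\eta|\,4^{-|j|}, \tag{15}$$
and the first two derivatives of $a_j$ with respect to $(v,\eta)$ are bounded uniformly in $j$ for $|\eta|\le1$. So the left side of (14) defines a map into $\ell^\infty\times\ell^\infty$ that is continuous, together with its derivative in $(\theta,v)$, in all the variables $(\theta,v,\eta,h)$. Here $h$ carries the $C^1$ norm.

At $(\theta^*,v^*,0,h_*)$, subtract $\theta_j^*$ times the first component of this derivative from the second. The two components become
$$\dot v_j-g'(\theta_{j-1}^*)\dot\theta_{j-1},\qquad v_j^*\big(\dot\theta_j-F'(\theta_{j-1}^*)\dot\theta_{j-1}\big).$$
Starting from $\dot\theta_0=0$, the second equation can be solved forward for $j\ge1$ and backward for $j\le0$. Both recursions are eventually contractive. The first equation then determines $\dot v$. So the derivative has a bounded inverse.

By the implicit function theorem, (14) has a solution for all $(\eta,h)$ near $(0,h_*)$. This solution tends to $(\theta^*,v^*)$ in $\ell^\infty$ as $(\eta,h)\to(0,h_*)$.

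**Step 3: The transitions are at least $2$ apart.** Put $\Delta_j=\theta_{j+1}-\theta_j$ and $e_j=v_{j+1}-v_j$. It suffices to show that $\Delta_j\ge a_j$ for small $\eta>0$. Note that $\Delta_0$ is close to $1/36$.

Replacing the arguments $a_{j-i}$ in (14) by zero makes an error $O(\eta4^{-|j|})$, by (15). Inverting the map $(\theta,v)\mapsto(v,v\theta)$, we obtain
$$(\theta_j,v_j)=\big(F(\theta_{j-1}),g(\theta_{j-1})\big)+\Psi_h(\theta_j,v_j,\dots,\theta_{j-M},v_{j-M})+O(\eta4^{-|j|}). \tag{16}$$
The function $\Psi_h$ does not depend on $j$. Its Lipschitz constant on $(I_0\times[\frac16,6])^{M+1}$ tends to zero as $h\to h_*$ in $C^1$.

Let $C_0=\max_{I_0}|g'|$, and put
$$u_j=\max\Big(|\Delta_j|,\frac{|e_j|}{3C_0+1}\Big),\qquad U_j=\max_i3^{-|i-j|}u_i.$$
The maximum is attained because $(u_i)$ is bounded. Also $U_j\ge3^{-|i-j|}U_i$ and $U_j\ge3^{-|j|}\Delta_0>0$. Subtract consecutive equations (16). For $(\eta,h)$ close enough to $(0,h_*)$, this gives
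$$|\Delta_j-\lambda_j\Delta_{j-1}|\le\frac{U_j}{20},\qquad |e_j|\le C_0|\Delta_{j-1}|+\frac{U_j}{20}, \tag{17}$$
with $\lambda_j\in[\frac12,\frac32]$.

The second inequality gives $|e_j|<(3C_0+1)U_j$. So at any index $i$ with $u_i=U_i$ we have $|\Delta_i|=U_i$. The first inequality then gives
$$\frac{\Delta_{i+1}}{\Delta_i}\ge\frac12-\frac3{20}>\frac13,\qquad \frac{\Delta_{i-1}}{\Delta_i}\ge\frac23\cdot\frac{19}{20}>\frac13. \tag{18}$$

Now fix $j$, and let $i$ attain the maximum defining $U_j$. Then $u_i=U_i$. If $i\ne j$, the neighbor of $i$ in the direction of $j$ would give a larger value by (18). Hence $i=j$. So (18) holds at every index, and $\Delta_j\ge3^{-|j|}\Delta_0$ for all $j$. By (15), $\Delta_j\ge a_j$ for a fixed small $\eta>0$ and all $h$ in a small ball $\mathcal U$. This proves the first statement.

**Step 4: Causal signals.** Keep only the transitions with $-N\le j<N$, let both signals start at level zero, and translate them by $2N$. The resulting signals are causal. Up to sign and translation, their difference is $\sum_{-N\le j<N}(-1)^j\chi_{[t_j,\tilde t_j)}$. The full sum has zero samples, so the sample differences are at most
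$$\|h\|_\infty\sum_{|j|\ge N}a_j\le C4^{-N}.$$
The transitions with index $j=0$ differ by $\eta$. ∎

For a positive kernel in $\mathcal U$, the theorem of [1] recovers both causal signals exactly from noiseless samples. Yet at noise level $C4^{-N}$ they can produce the same data, so every recovery method errs by at least $\eta/2$ on one of them. Theorems 1–3 together give the following statement: *for bilevel signals with $b=1$ and any $M\ge4$, the stable kernels are dense in $\mathcal H_M$ if and only if $\tau>2R$.*

The other classes have the same threshold, apart from the endpoint and the length of the kernel.

**Theorem 4.** *Let $\mathcal X=\mathcal S_{r,m}$ and $\tau<2\rho$. For every sufficiently large $M$, there is a nonempty subset of $\mathcal H_M$, open in the $C^m$ norm and containing kernels positive on $(0,M)$, such that for each kernel in it two distinct periodic signals in $\mathcal X$ have the same samples.*

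*Proof.* Since $2d>1/R$, there is an integer $k\ge2$ with $\ell:=2dk-3>k/R$. On the circle $\mathbb R/\ell\mathbb Z$, choose two sets $\{t_1,\dots,t_k\}$ and $\{t_{k+1},\dots,t_{2k}\}$, each with gaps greater than $1/R$, such that all $2k$ points are distinct modulo one.

Let $f_\xi$ be the periodic distribution of mean zero with
$$f_\xi^{(r)}=\sum_{j=1}^{2k}\sum_{i<m}c_{j,i}\,\delta_{t_j}^{(i)},\qquad \sum_{j\le k}c_{j,0}=\sum_{j>k}c_{j,0}=0.$$
Here $\xi$ lists the $2dk-2=\ell+1$ free parameters among the positions and coefficients. Each half of the sum has a periodic $r$-th primitive of mean zero. So $f_\xi$ is a difference of two periodic signals in $\mathcal X$, as long as the positions stay near the chosen ones.

Fix $\xi^*$ with the chosen positions and all $c_{j,m-1}\ne0$. The derivative of $\xi\mapsto f_\xi$ at $\xi^*$ is injective. Its range contains $f_{\xi^*}$, as one sees by scaling the coefficients. Let $e_0=f_{\xi^*},e_1,\dots,e_\ell$ be a basis of this range.

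The translates $e_i(\cdot+n)$, $0\le i\le\ell$, $1\le n\le\ell$, are linearly independent. Indeed, they have mean zero, and their $r$-th derivatives have disjoint supports for different $n$. So there is a smooth function $g$ on the circle whose circular convolutions satisfy
$$e_i*g(n)=\delta_{in},\qquad 0\le i\le\ell,\quad 1\le n\le\ell.$$
Adding a constant, we may assume that $g>0$.

For $M>\ell$, take $w\in\mathcal H_M$ positive on $(0,M)$, and put
$$h_*=\frac{g\,w}{\sum_{l\in\mathbb Z}w(\cdot+l\ell)}.$$
This kernel is positive on $(0,M)$, and its periodization is $g$. The map $\xi\mapsto(f_\xi*h_*(n))_{n=1}^\ell$ vanishes at $\xi^*$ and has surjective derivative there. By the implicit function theorem, it still has a zero near $\xi^*$ when $h_*$ is replaced by any kernel close to it in $C^m$. At that zero, $f_\xi\ne0$. ∎

## V. Conclusion

We have shown that, above twice the rate of innovation, almost every smooth kernel supported in $[0,M]$ with $M\ge2db+2$ determines the signals of $\mathcal B$ and $\mathcal S_{r,m}$ locally and recovers the bounded ones stably. No reproduction property of the kernel is needed, and the knots need only satisfy the counting condition (1). For the bilevel signals of [1] and $M\ge4$, the instability observed there disappears for almost every kernel when $\tau>2R$, and it persists on an open set of kernels when $\tau\le2R$. The threshold concerns typical kernels, and particular kernels such as the box spline of [2] work at lower rates.

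The constant in (10) comes from a compactness argument and is not explicit. We have not given an efficient method for the local fit, and we have not settled the endpoint $\tau=2\rho$ for the classes $\mathcal S_{r,m}$.
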